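# One Construction for Separating One-shot Learners with Counterexamples and Nearest Positive Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain and Kinber compared nine types of one-shot learners that ask subset or membership queries and may receive least counterexamples or nearest positive examples. They showed that only the obvious inclusions hold, and that a single query usually suffices for a separation, even against learners with unlimited queries and full positive data. We give a shorter, self-contained proof with the same query bounds. Nine separately designed classes are replaced by one construction, in which a single point is moved within a fixed block of ten numbers.

## 1 Introduction

In Gold's model of language learning [Gol67], a learner observes the elements of the target language. In Angluin's model [Ang88], it questions a teacher and then commits to a single conjecture. Jain and Kinber [JK07] studied such *one-shot* learners with subset queries (**SubQ**) and membership queries (**MemQ**). They enriched the answer 'no' in three ways:

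— the counterexample to a subset query is the least one (prefix **L**);

— the negative datum comes with the nearest positive example (prefix **NP**);

— the negative datum comes with the nearest smaller positive example (prefix **BNP**).

Similar feedback has been studied under the names of correction queries [BHJT08, Tir08] and contrastive examples [MSS+25, MSZ26].

The main theorem of [JK07] is the comparison of the nine resulting query types. It is spread over several statements. We take it to consist of all results of their Section 4, together with their Theorems 21 and 22, which their introduction lists as the main results on bounded numbers of queries. We prove all of these, and also their Theorems 15, 20, 25 and 26(a,d). Their other results on query complexity are not treated. We know of no proof other than theirs. Numbering and comparisons refer to the report [JK07]; we have not examined the proofs in the journal version [JK09].

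The simplifications are as follows.

(a) Theorems 3, 5, 7, 9, 10, 12, 13, 14 and 21(b) of [JK07] each have their own class and their own verification. Here they all come from one pattern. Non-learnability reduces to checking where one point lies relative to three fixed points.

(b) The diagonalization in their Theorem 15 is not needed. The sets with at most one element already witness the result.

(c) One finite class gives the three lower bounds in their Theorem 21(e,f,h).

The idea of admitting a language $X_i\supset L_i$ to the class only when $i$ lies in a nonrecursive set is due to Jain and Kinber (their Theorem 3 and Remark 4). We keep it and prove what we need about it. Other borrowed ideas are credited where they occur. No result of [JK07] is assumed.

Sections 2 and 3 fix the model. Section 4 contains the construction and the comparison of the nine types. Section 5 treats queries given by r.e. indices, and Section 6 treats bounded numbers of queries.

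## 2 Notation and Preliminaries

Languages are subsets of $N=\{0,1,2,\ldots\}$. We fix a recursively enumerable (r.e.), nonrecursive set $K$ of positive integers, with a recursive enumeration $k_1,k_2,\ldots$.

A *hypothesis space* for a class $\mathcal L$ is a list $H_0,H_1,\ldots$ of exactly the members of $\mathcal L$, repetitions allowed, such that "$c\in H_e$" is decidable from $c$ and $e$. A class with such a list is an *indexed family*. We write $U$ for the union of the class under discussion. A *text* for $L$ is an infinite sequence of numbers and pause symbols # whose numbers are exactly the elements of $L$.

Let $c\notin L$. The **NP**-*correction* of $c$ in $L$ is the first element of $L$ in the sequence $c-1,c+1,c-2,c+2,\ldots$. The **BNP**-*correction* is the first element of $L$ in $c-1,c-2,\ldots$. If there is no such element, the correction is 'none'.

## 3 Definitions for Query Learning

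Let $L\in\mathcal L$ be the target. A membership query names some $c\in U$ and asks whether $c\in L$. A subset query names an index $e$ and asks whether $H_e\subseteq L$. If the inclusion fails, the answer includes a counterexample $c\in H_e-L$, which is arbitrary for **SubQ** and least for **LSubQ**. As in [JK07], queries about numbers outside $U$ or languages outside $\mathcal L$ are not permitted.

Each of **MemQ**, **SubQ** and **LSubQ** may carry the prefix **NP** or **BNP**. Every answer 'no' then also includes the corresponding correction of $c$. This gives nine *types*.

**Definition 1** Let $\mathbf Q$ be a type. A class $\mathcal L$ is in $\mathbf{QFIN}$ if there are a hypothesis space for $\mathcal L$ and an algorithm with the following property. For every target $L\in\mathcal L$ and every choice of correct answers, the algorithm asks finitely many queries of type $\mathbf Q$ and halts with an index of $L$.

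For $\mathbf{QTxtFIN}$, the algorithm also reads an arbitrary text for $L$. A superscript, as in $\mathbf Q^k\mathbf{FIN}$, bounds the number of queries.

## 4 Relationships among the Query Criteria

The following theorem says that texts add nothing when queries are unlimited, and that each kind of feedback adds something.

**Theorem 2** (Jain and Kinber) *(a) $\mathbf{QFIN}=\mathbf{QTxtFIN}$ for each type $\mathbf Q$.*

*(b) For each row of the table, some indexed family satisfies all the criteria under "Learnable", but lies outside $\mathbf{QTxtFIN}$ for each type $\mathbf Q$ under "Failing types".*

| Row | Learnable | Failing types | Theorems in [JK07] | Witness |
|---|---|---|---|---|
| 1 | LSubQ¹FIN | NPSubQ, BNPSubQ | 3, 22 | $\mathcal S_0^*$ |
| 2 | BNPSubQ¹FIN | NPLSubQ | 7, 25 | $\mathcal S_2$ |
| 3 | NPSubQ¹FIN, BNPSubQ¹FIN | LSubQ | 9 | $\mathcal S_4$ |
| 4 | NPSubQ¹FIN | BNPLSubQ | 5, 25 | $\mathcal S_6$ |
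| 5 | NPMemQ¹FIN | BNPMemQ, NPSubQ, BNPLSubQ | 12, 21(b), 26(a) | $\mathcal T_0$ |
| 6 | BNPMemQ¹TxtFIN | NPMemQ | 13, 26(d) | $\mathcal T_2$ |
| 7 | NPMemQ¹TxtFIN, BNPMemQ¹TxtFIN | MemQ | 14 | $\mathcal T_4$ |
| 8 | MemQ¹TxtFIN, NPMemQ²FIN | NPLSubQ, BNPLSubQ | 10, 21(a,c) | $\mathcal T_8^*$ |
| 9 | SubQ¹FIN | NPMemQ, BNPMemQ | 11, 20 | $\mathcal C$ |

**Corollary 3** *$\mathbf{QFIN}\subseteq\mathbf{Q'FIN}$ iff $\mathbf Q'$ is obtained from $\mathbf Q$ by adding zero or more prefixes.*

PROOF. Extra feedback can be ignored, which gives the inclusions. In every other case, one of the following holds:

- the two types ask different kinds of query (rows 8 and 9);
- only $\mathbf Q$ has the prefix **L** (row 1);
- $\mathbf Q$ has a correction prefix that $\mathbf Q'$ lacks (rows 2, 4, 5 and 6).

Part (a) removes the texts from the learners in these rows. ∎

The rest of this section proves Theorem 2.

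### 4.1 Providing text

For part (a), a learner can produce its own text. It runs through all pairs $(e,c)$. If $c\in H_e$, it asks about $H_e$ (or about $c$, for membership queries) and writes down $c$ if the answer is 'yes'. In all other cases it writes down #. Only elements of the target are written, and all of them are, since the target is some $H_e$. The learner feeds this text to the given $\mathbf{QTxtFIN}$-learner and passes on that learner's queries. ∎

### 4.2 The construction

*Block* $i$ is the set $\{10i,\ldots,10i+9\}$. Fix an even digit $d$, and let

$$x_i=10i+5,\qquad y_i=10i+d,\qquad P_i=\{10i+1,\ 10i+7,\ 10i+9\}.$$

In the following picture of block $i$, the symbol • marks $P_i$ and ∘ marks the five possible positions of $y_i$.

| 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| ∘ | • | ∘ | | ∘ | $x_i$ | ∘ | • | ∘ | • |

Let $A=\{x_j\mid j\in N\}$. For $i\ge1$, let $L_i$ be $A$ with its part in block $i$ replaced by $P_i$, and let $X_i=L_i\cup\{y_i\}$. Put

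$$\mathcal S_d=\{A\}\cup\{L_i\mid i\ge1\}\cup\{X_i\mid i\in K\}.$$

The class $\mathcal T_d$ is defined in the same way, except that the blocks before block $i$ are erased from $L_i$ and $X_i$. A star means that the construction starts from $A=\{x_j,y_j\mid j\in N\}$ instead.

Each class has the hypothesis space $A,L_1,X_{k_1},L_2,X_{k_2},\ldots$. A learner that knows the target to be $X_i$ finds an index for it by searching for $i$ among $k_1,k_2,\ldots$.

The search for a correction of $x_i$ visits the digits $4,3,2,1$ under **BNP**, and $4,6,3,7$ under **NP**. In each case the last digit belongs to $P_i$. Hence:

> (∗) The **BNP**-correction of $x_i$ in $X_i$ is $y_i$ iff $d\in\{2,4\}$. The **NP**-correction is $y_i$ iff $d\in\{4,6\}$.

In these cases the correction of $x_i$ distinguishes $X_i$ from $L_i$, since $y_i\notin L_i$.

### 4.3 Learnability

*Rows 1–4.* Ask the subset query $A$. The answer is 'yes' only if the target is $A$. For the targets $L_i$ and $X_i$, every counterexample lies in block $i$ and so reveals $i$. In row 1, the least counterexample is $y_i$ for $L_i$ and $x_i$ for $X_i$. In rows 2–4, the only counterexample is $x_i$, and (∗) identifies the target.

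*Rows 5–8.* Here $x_0\in A$, and no other language of the class meets block 0. So the **NP** membership query $x_0$ either identifies $A$ or returns the minimum of the target. In row 5 this minimum is $10i$ for $X_i$ and $10i+1$ for $L_i$, which identifies the target. In row 8 it reveals $i$.

A learner with a text omits this query. It waits for $x_0$, which identifies $A$, or for a number $10i+1$, which reveals $i$. Once $i$ is known, one membership query suffices: $x_i$ in rows 6 and 7, by (∗), and $y_i$ in row 8. These queries are permitted because they belong to $A$.

### 4.4 Non-learnability

Let $\mathcal L$ be one of the classes above. For every $H\in\mathcal L$,

$$H\subseteq L_i\iff H=L_i\iff 10i+1\in H\text{ and }y_i\notin H. \tag{∗∗}$$

Indeed, $x_i\in A-L_i$, and the number $10j+1$ belongs only to $L_j$ and $X_j$.

Given $i$ and a type $\mathbf Q$, call an answer *common* if it is correct for both $L_i$ and $X_i$.

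**Lemma 4** *Suppose that, for each positive $i\notin K$, every permitted query has a common answer. Then $\mathcal L\notin\mathbf{QTxtFIN}$.*

PROOF. Suppose $\mathbf M$ learns $\mathcal L$, with any hypothesis space. Let $W$ be the set of all $i\ge1$ for which $\mathbf M$ has a halting computation that reads only pauses and elements of $L_i$, and receives only common answers.

It is decidable whether an answer is common. For a 'yes' to a subset query, use (∗∗). The **NP**-correction 'none' is never correct, since $L_i\neq\emptyset$. Every other answer is checked by finitely many membership tests. Hence $W$ is r.e.

If $i\notin K$, run $\mathbf M$ on a text for $L_i$ with common answers. It must halt, so $i\in W$. If $i\in K$, then $i\notin W$. Otherwise the finite text read would extend to a text for either of $L_i,X_i\in\mathcal L$, and one conjecture would have to be right for both. Thus $W=\{i\ge1\mid i\notin K\}$, which makes $K$ recursive, a contradiction. ∎

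Now fix a positive $i\notin K$. Call a number *unsafe* if it is $y_i$, or if it lies outside $X_i$ and $\mathbf Q$ corrects it to $y_i$ in $X_i$. All other numbers are *safe*. Deleting $y_i$ from $X_i$ changes neither the membership nor the correction of a safe number. Therefore:

- A membership query for a safe number has a common answer.
- The subset query $L_i$ has the common answer 'yes'.
- Any other subset query $H$ gets 'no' for $L_i$, by (∗∗). This answer is common if its counterexample is safe. A safe least counterexample stays least, because $H-X_i\subseteq H-L_i$.

In particular, Lemma 4 applies if all of $U$ is safe. A correction never jumps over an element of the language. So *$c$ is safe if it belongs to $P_i$ or if a point of $P_i$ lies between $c$ and $y_i$.* There are three cases, according to the position of $y_i$.

*Case 1: $d\in\{2,4,6\}$ (rows 2–4, 6, 7).* Unsafe numbers lie strictly between $10i+1$ and $10i+7$. Since $i\notin K$, the only element of $U$ there is $x_i$. It is safe for the failing type of each row: by (∗) in rows 2, 4 and 6, and because there are no corrections in rows 3 and 7. So all of $U$ is safe.

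*Case 2: $d=0$ (rows 1, 5).* All numbers above $y_i$ are safe. Every $H\ne L_i$ in the class has a counterexample above $y_i$. Take $10j+1$ if $H$ is $L_j$ or $X_j$ with $j>i$, and take $x_i$ otherwise. So **NPSubQ** and **BNPSubQ** fail.

Under **BNP**, the numbers below $y_i$ are safe as well. In row 5 we have $y_i\notin U$, so all of $U$ is safe, and **BNPMemQ** and **BNPLSubQ** fail.

*Case 3: $d=8$ (row 8).* Only $y_i$ is unsafe. A language of the class that contains $y_i$ also contains the smaller counterexample $x_i$. So least counterexamples are always safe.

This proves rows 1–8.

### 4.5 One subset query versus membership queries

For row 9 we keep the argument of [JK07]. Let $\mathcal C=\{N\}\cup\{N-\{c\}\mid c\in N\}$. The answer to the subset query $N$ identifies the target. A membership learner for the target $N$ hears only 'yes', and halts after reading and querying finitely many numbers. For any other number $c$, the same computation is possible for the target $N-\{c\}$, on which the learner therefore fails.

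This completes the proof of Theorem 2. ∎

## 5 Queries Given by RE Indices

Theorem 15 of [JK07] states that $\mathbf{NPSubQFIN}\not\subseteq\mathbf{BNPLSubQFIN}$ even when queries are given by r.e. indices. This has a proof without recursion theory. Unlike their witness, ours contains the empty language, which their model allows. Example 2 of [MSZ26] uses the empty language in the same way to separate contrastive queries from membership queries.

**Theorem 5** *The class $\{\emptyset\}\cup\{\{n\}\mid n\in N\}$ is in $\mathbf{NPSubQ}^1\mathbf{FIN}$. It is not in $\mathbf{BNPLSubQTxtFIN}$, however queries are represented, and even if the learner need not be computable.*

PROOF. Ask the query $\{0\}$. The answer is 'yes', or else the correction is the element of the target, or 'none' if the target is empty.

Now run a **BNPLSubQ**-learner on the target $\emptyset$. It reads only pauses. An empty query gets 'yes', and a nonempty query $H$ gets the counterexample $\min(H)$ and the correction 'none'. When the learner halts, choose $n$ larger than all the counterexamples given. The same computation is possible for the target $\{n\}$. ∎

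## 6 Bounded Numbers of Queries

It remains to prove parts (d)–(i) of Theorem 21 of [JK07]. We begin with a form of their elimination strategy for finite classes.

**Proposition 6** *Let $\mathcal F\subseteq\mathcal L$ be finite, and suppose that every language in $\mathcal L$ containing a member of $\mathcal F$ is itself in $\mathcal F$. Then $\mathrm{card}(\mathcal F)$ subset queries identify the target or show that it is not in $\mathcal F$. If $\mathcal F=\mathcal L$, the last query can be omitted.*

PROOF. Ask about the members of $\mathcal F$, each before its proper subsets. If the target is in $\mathcal F$, it is the first to get 'yes'. Otherwise none gets 'yes'. ∎

Next we simulate membership queries by subset queries. These are parts (i), (g) and (d) of their theorem, and the proof is a shortened form of theirs.

**Theorem 7** *(a) $\mathbf{MemQ}^r\mathbf{FIN}\subseteq\mathbf{SubQ}^{2^r-1}\mathbf{FIN}$.*

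*(b) $\mathbf{BNPMemQ}^k\mathbf{FIN}\subseteq\bigcup_{r\in N}\mathbf{SubQ}^r\mathbf{FIN}$.*

*(c) $\mathbf{NPMemQ}^1\mathbf{FIN}\subseteq\bigcup_{r\in N}\mathbf{NPLSubQ}^r\mathbf{FIN}$.*

PROOF. Without a text, the sequence of answers determines the target. In (a) there are at most $2^r$ such sequences. In (b) there are finitely many, since each query has finitely many possible answers. Apply Proposition 6 to the whole class.

For (c), we may assume that the learner asks a query, say $q$. Let $\mathcal F$ consist of the languages in the class that meet $\{0,\ldots,q\}$. It is nonempty because $q\in U$. For a member of $\mathcal F$, the answer to $q$ is 'yes' or has a correction at most $2q$. So $\mathcal F$ is finite, and Proposition 6 applies.

If the target is not in $\mathcal F$, then all numbers up to $q$ have the same **NP**-correction, namely the minimum of the target or 'none'. The least counterexample to any member of $\mathcal F$ is at most $q$, so this correction has already been received. Give it to the membership learner with the answer 'no', and output that learner's conjecture. ∎

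Finally, one class shows that the bound in (a) is optimal and that (b) and (c) admit no uniform bound. This is part (h) of their theorem. Parts (e) and (f) follow by taking $r$ large. The adversary argument is that of their Theorem 30.

**Theorem 8** *Let $r\ge1$ and $n=2^r-1$. Some class in*
$$\mathbf{MemQ}^r\mathbf{FIN}\cap\mathbf{NPMemQ}^1\mathbf{FIN}\cap\mathbf{BNPMemQ}^1\mathbf{FIN}$$
*is in neither $\mathbf{NPLSubQ}^{n-1}\mathbf{TxtFIN}$ nor $\mathbf{BNPLSubQ}^{n-1}\mathbf{TxtFIN}$.*

PROOF. Take the languages $E_0=\{0,2,4,\ldots,2n\}$ and
$$E_j=E_0\cup\{2j-1\}\cup\{2n+1,\ldots,2n+j\}\qquad(1\le j\le n).$$
The maximum $2n+j$ identifies $E_j$. Binary search finds it with $r$ membership queries. With corrections of either kind, the single query $3n$ finds it.

Now run a learner with at most $n-1$ subset queries on a text for $E_0$. The query $E_0$ gets 'yes'. A query $E_j$ with $j\ge1$ gets the least counterexample $2j-1$ and the correction $2j-2$. Some $E_m$ with $m\ge1$ is never queried. All the answers are also correct for $E_m$, and the finite text read extends to a text for $E_m$. So the learner fails on $E_0$ or on $E_m$. ∎

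## 7 Conclusion

Eight of the nine rows of Theorem 2 come from one pair of languages, $L_i$ and $L_i\cup\{y_i\}$. Which teachers can tell them apart depends on the position of $y_i$ and on whether $y_i$ belongs to $A$. Keeping the earlier blocks lets one subset query find $i$, and erasing them lets one membership query with a nearest positive example find it.

The only computability argument in the lower bounds is Lemma 4, and some such argument is necessary. If a class is in $\mathbf{LSubQ}^1\mathbf{FIN}$, then an arbitrary counterexample $c$ to the learner's query leaves at most $c+1$ candidates, one for each possible least counterexample. A noncomputable learner could finish by applying Proposition 6 to these candidates. Row 1 is therefore false for noncomputable learners.
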